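# When Does Diversity Make Prompt Routing Easier to Learn? The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware prompt routing assigns each prompt to one of several generative models so that the generated collection scores well on both fidelity and a joint kernel diversity measure. The analysis of DAK-UCB treats the diversity term as an extra learning cost, while results without prompts suggest that it supplies exploration for free. We determine its actual effect. For $\beta$-Hölder models, $d$-dimensional prompts of bounded density, and a prompt kernel with spectral decay of order $a$, we find the minimax regret against the best prompt-dependent mixture, up to logarithmic factors, for all $\beta$, $d$ and $a$. Diversity leaves the classical exponent unchanged when $\beta\le a$, which covers the Gaussian kernel at every $\beta$. It strictly lowers the exponent when $\beta>a$. Past a second threshold, the regret is polynomially smaller than $\sqrt T$ without any margin assumption. As $\beta\to\infty$, the exponent tends to $a/(2a+1)$.

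## 1 Introduction

A service with access to several generative models must decide which one answers each prompt. Maximizing a per-sample fidelity score can produce a repetitive collection. Jafari and Farnia (2026) therefore introduced two scores on prompt–output pairs, the inverse joint Rényi kernel entropy (I-JRKE) and the joint kernel distance (JKD), and proposed to route by fidelity minus $\lambda$ times one of them.

Their regret theorem concerns a per-prompt surrogate and a comparator that picks one model per prompt. The bound has order at least $\sqrt T$ and grows with $\lambda$. They also propose routing by prompt-dependent mixtures, without a regret bound. In contrast, Dibaei Nia and Farnia (2026) find that without prompts, a diversity objective can make explicit exploration unnecessary. This raises a basic question: *does diversity make prompt routing harder or easier to learn?*

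A kernel penalty makes the objective curved, and curvature usually speeds up learning. However, the kernel averages over nearby prompts, so it barely notices a policy error that oscillates quickly in the prompt. The answer therefore depends on a competition between the resolution of the kernel and the smoothness of the models. We settle this competition for the exact score of the generated collection, with both fidelities and output distributions unknown. Our contributions are:

- The minimax regret exponent for every smoothness, dimension and kernel order (Theorem 1).
- Exact thresholds for diversity to help at all, and for it to beat $\sqrt T$.
- Matching rates for prompt densities bounded below and for arbitrary prompt distributions (Theorem 2).
- A decomposition of Hölder functions that turns weak curvature into low-variance policy comparisons (Proposition 1).

## 2 Related Works

**Selection of Generative Models.** Hu et al. (2025) route by fidelity using kernelized UCB (Valko et al., 2013). Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) learn diverse mixtures without prompts, with $\widetilde O(\sqrt T)$ guarantees. The objective studied here is due to Jafari and Farnia (2026).

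**Nonparametric Contextual Bandits.** For additive $\beta$-Hölder rewards, the minimax exponent is $(\beta+d)/(2\beta+d)$, and margin assumptions give faster rates (Rigollet and Zeevi, 2010; Hu et al., 2022). Our lower bound follows their hypercube method with a different family of instances.

**Bandits with Concave Objectives.** Agrawal et al. (2016) and Do et al. (2023) obtain $\sqrt T$-type bounds for contextual bandits with concave objectives. Berthet and Perchet (2017) use curvature to obtain fast rates without contexts. The closest work is Fontaine et al. (2019), where a known strongly convex function penalizes the mixture at each context separately. A kernel penalty couples different contexts, depends on the unknown models, and is not strongly convex in $L^2$.

**Borrowed Techniques.** We use policy elimination (Dudík et al., 2011), a weighted form of optimal design (Kiefer and Wolfowitz, 1960), the duality behind minimax linear estimation (Donoho, 1994), and the function-adapted scales of Fefferman and Phong (1978).

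## 3 Preliminaries

### 3.1 Notations and Definitions

Prompts $t_1,\dots,t_T$ are i.i.d. from a distribution $P$ on the torus $\mathbb T^d$. The router knows $P$. In round $i$ it sees $t_i$, picks a model $g_i\in[G]$ with $G\ge2$, and observes an output $x_i$ and a fidelity $y_i\in[0,1]$. Their unknown joint law depends only on $(g_i,t_i)$. A *policy* is any measurable map $\pi:\mathbb T^d\to\Delta_G$.

Let $\psi$ be the unit-norm feature map of a known output kernel, with values in a separable Hilbert space $\mathcal H$. Put $\mathcal K=\mathbb R\oplus\mathcal H$ and
$$Y_i=(y_i,\psi(x_i)),\qquad M_g(t)=(s_g(t),\psi_g(t))=\mathbb E[Y_i\mid g_i=g,\ t_i=t].$$

Fix $\beta>0$ and $k=\lceil\beta\rceil-1$. For $f:\mathbb T^d\to\mathcal K$ and $h\in(0,1]$, define
$$\|f\|_{(h)}=\max\Big\{\max_{|\alpha|\le k}h^{|\alpha|-\beta}\sup|\partial^\alpha f|,\ \max_{|\alpha|=k}\sup_{t\ne t'}\frac{|\partial^\alpha f(t)-\partial^\alpha f(t')|}{|t-t'|^{\beta-k}}\Big\}.$$
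For $h=1$ this is the Hölder norm. In general, its unit ball consists of Hölder functions of amplitude at most $h^\beta$.

### 3.2 Joint Kernel Scores

Let $\kappa$ be a normalized stationary prompt kernel and fix $\lambda>0$. The score of the generated collection is
$$\widehat J_T=\frac1T\sum_i y_i-\lambda\Big\|\frac1T\sum_i\kappa(t_i,\cdot)\otimes\psi(x_i)-\mu_0\Big\|^2 .$$
The penalty is I-JRKE when both kernels are squares of the base kernels and $\mu_0=0$. It is JKD when $\mu_0$ is the known mean embedding of the reference. All results hold for either score.

For a policy, let
$$z(\pi)=(s(\pi),\mu(\pi))=\sum_g\int\big(s_g(t),\ \kappa(t,\cdot)\otimes\psi_g(t)\big)\,\pi_g(t)\,dP(t),$$
and $J(\pi)=s(\pi)-\lambda\|\mu(\pi)-\mu_0\|^2$. A maximizer $\pi^*$ exists by weak compactness. We study
$$\mathrm{Regret}(T)=T\big(J(\pi^*)-\mathbb E\widehat J_T\big).$$

### 3.3 Assumptions

**Assumption 1 (Kernel order).** The Fourier coefficients satisfy $\widehat\kappa(\xi)\asymp(1+|\xi|)^{-a}$ with $a>d$. We write $a=\infty$ if they decay faster than every power.

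A periodic Matérn-$\nu$ kernel and its square have $a=2\nu+d$. A periodic Gaussian kernel has $a=\infty$.

**Assumption 2 (Smooth models).** $\|M_g\|_{(1)}\le L_0$ for all $g$, where $L_0\ge2$.

**Assumption 3 (Distinguishable models).** $[\langle\psi_g(t),\psi_{g'}(t)\rangle]_{g,g'}\succeq c_0I$ for all $t$, where $c_0\in(0,1]$.

Some such condition is needed for diversity to matter: if all models have the same output law, the penalty does not depend on the policy.

**Assumption 4 (Bounded density).** $P$ has a density $p\le p_{\max}$, where $p_{\max}\ge2$.

Define the minimax regret under these assumptions as
$$\mathcal R_T=\sup_{P,\psi,\mu_0}\ \inf_{\text{router}}\ \sup_{\text{models}}\mathrm{Regret}(T).$$
Constants $c,C$ may depend on $d,\beta,\kappa,\lambda,G,L_0,c_0,p_{\max}$, but not on $\dim\mathcal H$. Tildes hide powers of $\log T$, and $T$ is taken large.

## 4 The Minimax Regret of Diversity-Aware Routing

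### 4.1 Main Results

Let $\gamma=(\beta-a)_+$. For finite $a$, put $m=\lfloor(a-1)/2\rfloor$, and for integers $0\le j<a$ define
$$n_j=\min\{j+1,\ a-j\},\qquad \theta_j=\frac{d+\beta+j\gamma/n_j}{d+2\beta+(2j+1)\gamma/n_j}.$$
Set $\theta=\max\{\theta_m,\theta_{m+1}\}$. For $a=\infty$, set $\theta=(\beta+d)/(2\beta+d)$.

**Theorem 1.** *Under Assumptions 1–4, $\mathcal R_T=\widetilde\Theta(T^{\theta})$. When $\beta\le a$, the lower bound already holds for uniform prompts.*

The formula has three consequences.

1. **Diversity lowers the exponent exactly when $\beta>a$.** It never raises it. Indeed, $\theta_j$ is a weighted mediant of the classical exponent and the smaller number $j/(2j+1)$.
2. **It beats $\sqrt T$ polynomially exactly when $\beta>a+d\max\{m+1,\ a-m-1\}$.** For integer $a$, this reads $\beta>a+d\lceil a/2\rceil$. The classical exponent always exceeds $1/2$.
3. **The gain saturates.** As $\beta\to\infty$, $\theta\to a/(2a+1)$.

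The next result describes the role of the prompt distribution.

**Theorem 2.** *Let $3\le a<\infty$.*

*(a) If $a$ is an integer, the rate in Theorem 1 is unchanged when $p$ must also be bounded below by a sufficiently small positive constant.*

*(b) If Assumption 4 is dropped, then $\mathcal R_T=\widetilde\Theta\big(T^{(\beta^*+d)/(2\beta^*+d)}\big)$, where $\beta^*=\max\{\beta,\ 2\beta-a\}$.*

### 4.2 From Weak Curvature to Low Variance

For finite $a$, the RKHS of $\kappa$ is the Sobolev space $H^r$ with $r=a/2$. An estimation error can be harmless for three reasons. If it is small in $H^r$, curvature makes its cost quadratic. If it has small integral, few prompts are affected. If it is large where the router samples, it is detected quickly. The following proposition splits every Hölder error accordingly.

**Proposition 1.** *Let $\beta>a$, $\tau\in(0,1)$ and $\|f\|_{(h)}\le1$. Put $v_h=h^d\tau^{2-1/(1-\theta)}$. There are $f_1:\mathbb T^d\to\mathcal K$ and $f_2\ge0$ with*
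$$\|f_1\|_{H^r}^2\le C\tau,\qquad\int f_2\,dt\le C\tau,\qquad |f-f_1|\le f_2+C\frac{v_h}{\tau}|f|^2 .$$
*If $h\le\tau^{1/(2\beta-a)}$, one can take $f_1=f$.*

By duality, near-optimal policies can be compared at scale $h$ with variance about $v_h$, where importance weighting would give constant variance. We use these comparisons in an elimination scheme.

**Algorithm 1 (Phased elimination).** Start with all policies in $\Pi$ and $\epsilon=1+4\lambda$. While $\epsilon>T^{\theta-1}$ and rounds remain:

1. Pick $\pi^0\in\Pi$ and play it to estimate $\mu(\pi^0)$ within $c\sqrt\epsilon$.
2. Use Lemma 5 to estimate $z(\pi)-z(\pi^0)$ within $c\epsilon$ for all $\pi\in\Pi$.
3. Form plug-in estimates of $J(\pi)-J(\pi^0)$. Keep the policies within $\epsilon/4$ of the supremum, and halve $\epsilon$.

Then play any surviving policy.

Proposition 1 is proved in Appendix A, the upper bounds in Appendix B, and the lower bounds in Appendix C.

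## 5 Worked Examples

The Laplace kernel has $a=d+1$. Theorem 1 gives the following exponents.

| Prompt kernel | Smoothness | Exponent $\theta$ |
|---|---|---|
| Laplace, $d=1$ | $\beta\le2$ | $(\beta+1)/(2\beta+1)$ |
| | $2\le\beta\le3$ | $(\beta+1)/(3\beta-1)$ |
| | $\beta\ge3$ | $(2\beta-1)/(5\beta-5)$ |
| Laplace, $d=2$ | $\beta\le3$ | $(\beta+2)/(2\beta+2)$ |
| | $\beta\ge3$ | $(3\beta+1)/(7\beta-5)$ |
| Gaussian | every $\beta$ | $(\beta+d)/(2\beta+d)$ |

If the $M_g$ lie in a Gaussian RKHS ball, they are Hölder of every order. With a Matérn diversity kernel, every exponent above $a/(2a+1)$ is then attainable.

## 6 Conclusion

Diversity speeds up prompt routing exactly when the models are more than twice as smooth as the Sobolev space of the diversity kernel. In particular, a fixed Gaussian prompt kernel gives no polynomial speedup over any Hölder class.

These results are statistical. Algorithm 1 is not computationally efficient, it uses $P$ and the problem parameters, and its constants depend on $d$ and $G$. For exactly uniform prompts with $\beta>a$, the upper bound applies, but we do not claim that it is tight.

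## Appendix A. Derivation of the Hölder Decomposition

Here $\beta>a$. Hence $k\ge r$, $0<a-1<k$ and $m+1<\beta$.

### A.1 Local Estimates

Call $F:\{y\in\mathbb R^d:|y|\le2\}\to\mathcal K$ *nondegenerate* if its Hölder norm is at most $C$ and the following holds. There are $j\le k$, a unit vector $e\in\mathcal K$, and unit directions $v_1,\dots,v_d$ with $|\det(v_1,\dots,v_d)|\ge c$, such that $|\partial_{v_i}^j\langle e,F\rangle|\ge c$ everywhere for each $i$.

**Lemma 1.** *If $F$ is nondegenerate, then $\int_{\{|F|\le u\}}|\nabla F|\le Cu$ for every $u>0$. Consequently, $\Xi_u=\min\{|F|/u,1\}$ satisfies $\int|\nabla\Xi_u|\le C$.*

*Proof.* The claim is immediate for $u\ge c$. For smaller $u$ the set is empty if $j=0$, so let $j\ge1$.

Restrict $F$ to a chord in direction $v_i$. By Rolle's theorem, $\{|\langle e,F\rangle|\le u\}$ consists of at most $2j+1$ intervals. Taking a $j$-th finite difference shows that each has length at most $Cu^{1/j}$.

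On such an interval write $F=F_0+R$, with $F_0$ its Taylor polynomial of degree $k$. Since $\beta>j$, we have $|R|\le Cu$ and $\int|R'|\le Cu$. The set $\{|F_0|\le Cu\}$ consists of boundedly many intervals, because $|F_0|^2$ is a real polynomial. Markov's polynomial inequality gives $\int|F_0'|\le Cu$ on each of them. Integrate over chords and sum over the $d$ directions. ∎

**Lemma 2.** *Let $F$ be nondegenerate. Let $\zeta$ take values in $[0,1]$, be supported in the unit ball, and have derivatives of order at most $k$ bounded by $C$. Let $0<\ell\le\eta\le1$ and $A\ge\eta^\beta$, and suppose that $\ell=\eta$ or $A=\eta^{m+1}$. Put $\delta=A(\ell/\eta)^m$. Then there are $F_1$, supported in $\operatorname{supp}\zeta$, and a set $E$ with*
$$\|F_1\|_{H^r}^2\le CA^2\eta^{1-a},\qquad |E|\le C\ell,\qquad|\zeta F-F_1|\le\delta\mathbf 1_E+|F|^2/\delta .$$

*Proof.* Let $\varphi_s$ be a fixed smooth symmetric probability density, rescaled to the ball of radius $s\le1$. For $|y|\le1$ put
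$$\mathcal A_s(y)=\max_{|\alpha|\le k}s^{|\alpha|}|\partial^\alpha F(y)|.$$
By Taylor's theorem, $|F|\le C(\mathcal A_s+s^\beta)$ within distance $s$ of $y$. Conversely, project the Taylor polynomial onto its largest coefficient. Compactness of normalized scalar polynomials gives $|F|\ge c\mathcal A_s-Cs^\beta$ on at least three quarters of the $\varphi_s$-mass around $y$. Thus, for a constant $C_1$,
$$u\ge s^\beta\ \text{ and }\ \mathcal A_s(y)\ge C_1u\ \Longrightarrow\ \Xi_u*\varphi_s(y)\ge\tfrac34,\tag{1}$$
$$u\ge C_1(\mathcal A_s(y)+s^\beta)\ \Longrightarrow\ \Xi_u*\varphi_s(y)\le\tfrac14.\tag{2}$$

Take a large constant $K$. Let $\chi$ be a fixed smooth $[0,1]$-valued function of $\Xi_{KA}*\varphi_\eta$, equal to $1$ when that quantity is at most $1/4$ and to $0$ when it is at least $1/2$. Set $F_1=\chi\zeta F$.

*Sobolev norm.* By (1), $\mathcal A_\eta\le CA$ on the support of $\chi$. Also $|\nabla^i\chi|\le C\eta^{-i}$, and Lemma 1 gives $\int_{|y|\le1}|\nabla\chi|\le C$. The product rule and Lemma 1 yield
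$$|F_1|\le CA,\qquad|\nabla^kF_1|\le CA\eta^{-k},\qquad\int|\nabla F_1|\le CA.$$
The Littlewood–Paley piece of $F_1$ at frequency $2^i$ therefore has $L^1$ norm at most $CA2^{-i}$ and supremum at most $CA\min\{1,(2^i\eta)^{-k}\}$. Multiplying these bounds,
$$\|F_1\|_{H^r}^2\le CA^2\sum_{i\ge0}2^{i(a-1)}\min\{1,(2^i\eta)^{-k}\}\le CA^2\eta^{1-a}.$$

*Exceptional set.* Let $E=\{|y|\le1:|F(y)|\le\delta,\ \chi(y)\ne1\}$. The pointwise bound is immediate.

On $E$, (2) gives $\mathcal A_\eta\ge(K/C_1-1)A$. We claim that $\mathcal A_\ell\ge(K/C_1-1)\delta$ there. This is clear if $\ell=\eta$. If $A=\eta^{m+1}$, derivatives of order above $m$ contribute at most $CA$ to $\mathcal A_\eta$. For large $K$ the maximum is thus attained at an order at most $m$, which proves the claim.

In both cases $\delta\ge\ell^\beta$. So (1) gives $\Xi_{4\delta}*\varphi_\ell\ge3/4$ on $E$, while $\Xi_{4\delta}\le1/4$ there. By Lemma 1,
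$$|E|\le2\int_{|y|\le1}|\Xi_{4\delta}*\varphi_\ell-\Xi_{4\delta}|\le C\ell.\qquad∎$$

### A.2 Proof of Proposition 1

For $j=m,m+1$, define $\varrho_j$ by $\tau=\varrho_j^{\,\beta+(j+1)\gamma/n_j}$. Since $n_m=m+1$ and $n_{m+1}=a-m-1<m+2$,
$$\varrho_m=\tau^{1/(2\beta-a)}<\varrho_{m+1}<1.$$
If $h\le\varrho_m$, interpolation between $L^2$ and $H^k$ gives $\|f\|_{H^r}^2\le Ch^{2\beta-a}\le C\tau$. Assume now that $h>\varrho_m$.

*Adapted balls.* Define
$$\varrho(t)=\max\Big\{\varrho_m,\ \max_{|\alpha|\le k}|\partial^\alpha f(t)|^{1/(\beta-|\alpha|)}\Big\}\le h.$$
If $|t'-t|\le c'\varrho(t)$, Taylor's theorem gives
$$|\partial^\alpha f(t')-\partial^\alpha f(t)|\le C(c')^{\beta-k}\varrho(t)^{\beta-|\alpha|}.\tag{3}$$
For small $c'$, it follows that $\varrho(t')/\varrho(t)\in[1/2,2]$.

Such a slowly varying scale admits a partition of unity $\{\zeta_B\}$ with the following properties (Hörmander, 1983, §1.4). The supports lie in boundedly overlapping balls with centers $t_B$ and radii $c''\varrho_B$, where $\varrho_B=\varrho(t_B)$ and $c''$ is any sufficiently small constant. Moreover $|\nabla^i\zeta_B|\le C\varrho_B^{-i}$. Bounded overlap gives $\sum_B\varrho_B^d\le C$.

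If $\varrho_B=\varrho_m$, assign all of $\zeta_Bf$ to $f_1$. Its squared $H^r$ norm is at most $C\varrho_B^{2\beta-a+d}=C\tau\varrho_B^d$.

Otherwise write $\varrho=\varrho_B$ and $F(y)=\varrho^{-\beta}f(t_B+c''\varrho y)$. Some derivative attains the maximum defining $\varrho$. The directional derivative of that order is then large on a cap of directions of fixed size. By (3), it stays large on the doubled ball when $c''$ is small. Hence $F$ is nondegenerate.

*Parameters.* We apply Lemma 2 with $A,\eta,\ell$ satisfying
$$\varrho^{2\beta-a}A^2\eta^{1-a}=\tau,\qquad\varrho^\beta\delta\ell=\tau.\tag{4}$$

For $\varrho_m\le\varrho\le\varrho_{m+1}$, take $A=\eta^{m+1}$. Then (4) determines $\eta$ and $\ell$ as monomials in $\varrho$ and $\tau$. At the endpoints,
$$(\eta,\ell)=\big(1,\ \varrho_m^{\gamma/n_m}\big)\qquad\text{and}\qquad\eta=\ell=\varrho_{m+1}^{\gamma/n_{m+1}}.$$
So $\ell\le\eta\le1$ throughout, and $\varrho^{-d}\ell$ is largest at an endpoint.

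For $\varrho\ge\varrho_{m+1}$, take $\ell=\eta=(\tau\varrho^{-a})^{1/(a+1)}$ and $A=\eta^a\varrho^{-\gamma}\ge\eta^\beta$. This satisfies (4), agrees with the previous choice at $\varrho_{m+1}$, and makes $\ell$ decreasing in $\varrho$.

At $\varrho=\varrho_j$ we have $\varrho^{-d}\ell=\tau^{2-1/(1-\theta_j)}$. Therefore $\ell\le v_h$ on every ball.

*Summation.* Rescale the conclusion of Lemma 2 and use (4). Each ball contributes a function of squared $H^r$ norm at most $C\tau\varrho_B^d$, an exceptional term of integral at most $C\tau\varrho_B^d$, and a remainder at most $(\ell/\tau)|f|^2$ on that ball. For boundedly overlapping supports, the squared $H^r$ norm of a sum is at most $C$ times the sum of the squared norms. This follows from Cauchy–Schwarz applied to derivatives and to the Gagliardo seminorm. Summing over balls completes the proof. ∎

## Appendix B. Regret Analysis of Phased Elimination

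We use three standard results.

- **Multipliers.** For $r>d/2$, $H^r$ is closed under products, with the corresponding norm bound. Functions with $k\ge r$ bounded derivatives are bounded multipliers of $H^r$. Both facts hold for Hilbert-valued functions.
- **Fan (1972).** If $\Psi$ is continuous on $\mathcal C\times\mathcal C$ and concave in its second argument, with $\mathcal C$ compact and convex, then some $x$ satisfies $\sup_{x'}\Psi(x,x')\le\sup_{x'}\Psi(x',x')$.
- **Minsker (2015).** From $n\ge C\log(1/\delta)$ i.i.d. Hilbert-valued samples with variance at most $V$, a median of means estimates the mean within $C\sqrt{V\log(1/\delta)/n}$ with probability at least $1-\delta$.

### B.1 Curvature

Call $\pi$ *$\epsilon$-optimal* if $J(\pi^*)-J(\pi)\le\epsilon$. Let $\pi_i$ be the policy used in round $i$.

**Lemma 3.**

*(a) $\mathrm{Regret}(T)\le2\,\mathbb E\sum_i(J(\pi^*)-J(\pi_i))+2\lambda$.*

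*(b) If $\pi$ and $\pi^0$ are $\epsilon$-optimal, then $\|\mu(\pi)-\mu(\pi^0)\|\le C\sqrt\epsilon$.*

*(c) If in addition $\beta>a$, then $|\int\varphi\,(\pi_g-\pi^0_g)\,dP|\le C\sqrt\epsilon\,\|\varphi\|_{H^r}$ for every $g$ and every scalar $\varphi$.*

*Proof.* Regard $J$ as a function of $z$, and let $D$ be its derivative at $z(\pi^*)$. Then
$$J(\pi^*)-J(\pi)=D\big(z(\pi^*)-z(\pi)\big)+\lambda\|\mu(\pi)-\mu(\pi^*)\|^2.$$
The first term is nonnegative by optimality, which gives (b).

For (a), apply the same identity to the empirical vector. It equals $T^{-1}\sum_iz(\pi_i)$ plus a mean-zero martingale average, whose $\mu$-part has second moment at most $1/T$. Now use $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ and convexity.

For (c), Assumptions 2 and 3 give dual vectors $\psi^g(t)$ with $\langle\psi^g(t),\psi_{g'}(t)\rangle=\mathbf 1\{g=g'\}$ and $k$ bounded derivatives. The integral equals $\langle\varphi\psi^g,\ \mu(\pi)-\mu(\pi^0)\rangle$, and $\|\varphi\psi^g\|_{H^r}\le C\|\varphi\|_{H^r}$. Apply (b). ∎

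### B.2 Estimating Many Functionals at One Scale

**Lemma 4.** *Fix $g$, $h\in[T^{-C},1]$ and $B,V>0$. Consider any family of known functionals*
$$L_\iota(f)=\int\langle\omega_\iota,f\rangle\,\pi_{\iota,g}\,dP,$$
*where $\pi_\iota$ is a policy, $\int|\omega_\iota|^2\pi_{\iota,g}\,dP\le V$, and $|L_\iota(f)|\le B\|f\|_{(h)}$ for all $f$. Playing only the policies $\pi_\iota$, for $C(1+h^{-d}V/B^2)\log T$ rounds in total, one can estimate all $L_\iota(M_g)$ within $CB$ with probability at least $1-T^{-2}$.*

*Proof.* Norms of operators are Hilbert–Schmidt unless marked otherwise.

*Localization.* Take a nonnegative smooth partition of unity $\{\chi_Q\}$ with $N\le Ch^{-d}$ members, boundedly overlapping supports of diameter at most $h/4$, and $|\nabla^i\chi_Q|\le Ch^{-i}$. For each index $\iota$ put
$$B_Q=\sup_{\|f\|_{(h)}\le1}L_\iota(\chi_Qf),\qquad V_Q=\int\chi_Q^2|\omega_\iota|^2\pi_{\iota,g}\,dP,\qquad b_Q=1+\frac{NB_Q}{B}+\frac{NV_Q}{V}.$$
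If every $\|f_Q\|_{(h)}\le1$, then $\|\sum_Q\chi_Qf_Q\|_{(h)}\le C$. Hence $\sum_QB_Q\le CB$ and $\sum_Qb_Q\le CN$.

Let $q_Q(t)$ list the monomials $((t-t_Q)/h)^\alpha$ with $|\alpha|\le k$, where $t_Q\in\operatorname{supp}\chi_Q$. Write the Taylor polynomial of $M_g$ at $t_Q$ as $\Theta_Qq_Q$, so that $\|\Theta_Q\|\le C$. On $\operatorname{supp}\chi_Q$, the remainder agrees with a function of $\|\cdot\|_{(h)}$-norm at most $C$. With $X_Q=\int\chi_Q\,\omega_\iota q_Q^\top\pi_{\iota,g}\,dP$, this gives
$$|L_\iota(\chi_QM_g)-\langle X_Q,\Theta_Q\rangle|\le CB_Q,\tag{5}$$
$$\int\chi_QM_g\,\omega_\iota^*\,\pi_{\iota,g}\,dP=\Theta_QX_Q^*+R_Q,\qquad\|R_Q\|_{\rm op}\le CB_Q.\tag{6}$$
For (6), test $L_\iota(\chi_Q\,\cdot)$ on one coordinate of the remainder times a unit vector.

*Design.* For a finitely supported distribution $\mathcal D$ on indices, put
$$\bar b_Q=\mathbb E_{\mathcal D}b_Q,\qquad S_Q=\mathbb E_{\mathcal D}[X_Q^*X_Q/b_Q],\qquad\Sigma_Q=S_Q+(B/N)^2I.$$
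These matrices have bounded dimension. The tuples $(\bar b_Q,S_Q)_Q$ form a bounded convex set in a finite-dimensional space. On its closure, the function
$$\Psi(\mathcal D,\mathcal D')=\sum_Q\bar b_Q\operatorname{tr}(\Sigma_Q^{-1}S_Q')$$
is continuous, affine in $\mathcal D'$, and at most $CN$ on the diagonal. Fan's inequality and uniform continuity give a finitely supported $\mathcal D$ such that, for every index,
$$\sum_Q\bar b_Q\,\|X_Q\Sigma_Q^{-1/2}\|^2/b_Q\le CN.\tag{7}$$

*Estimation.* In each round draw $\iota\sim\mathcal D$, play $\pi_\iota$, and form
$$Z_Q=\mathbf 1\{g_i=g\}\,\chi_Q(t_i)\,Y_i\,\omega_\iota(t_i)^*X_Q\Sigma_Q^{-1/2}/b_Q.$$
We have $\mathbb E_{\mathcal D}[\|X_Q\Sigma_Q^{-1/2}\|^2/b_Q]=\operatorname{tr}(\Sigma_Q^{-1}S_Q)\le C$. Since $V_Q\le b_QV/N$, this gives $\mathbb E\|Z_Q\|^2\le CV/N$. Since $B_Q\le b_QB/N$, (6) and Cauchy–Schwarz give
$$\|\mathbb EZ_Q-\Theta_Q\Sigma_Q^{1/2}\|\le\frac{CB}{N}\Big(1+\mathbb E_{\mathcal D}\|X_Q\Sigma_Q^{-1/2}\|\Big)\le\frac{CB}{N}\sqrt{\bar b_Q}.$$

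By a union bound, medians of means estimate all $\mathbb EZ_Q$ within $CB/N$ using the stated number of rounds. We thus obtain $\widehat\Theta_Q$ with
$$\|(\widehat\Theta_Q-\Theta_Q)\Sigma_Q^{1/2}\|\le C(B/N)\sqrt{\bar b_Q}.$$
Estimate $L_\iota(M_g)$ by $\sum_Q\langle X_Q,\widehat\Theta_Q\rangle$. By (5), (7) and Cauchy–Schwarz, the error is at most
$$CB+\frac{CB}{N}\sum_Q\sqrt{\bar b_Q}\,\|X_Q\Sigma_Q^{-1/2}\|\le CB+\frac{CB}{N}\Big(CN\sum_Qb_Q\Big)^{1/2}\le CB.\qquad∎$$

### B.3 One Phase

**Lemma 5.** *Let $\Pi\ni\pi^0$ consist of $\epsilon$-optimal policies, where $1/T\le\epsilon\le1+4\lambda$, and fix $c>0$. Using $\widetilde O(\epsilon^{-1/(1-\theta)})$ rounds of $\epsilon$-optimal policies, one can estimate all $z(\pi)-z(\pi^0)$, $\pi\in\Pi$, within $c\epsilon$ with probability $1-\widetilde O(T^{-2})$. Without Assumption 4, $\widetilde O(\epsilon^{-2-d/(\beta+\gamma)})$ rounds suffice.*

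*Proof.* The inner product of $z(\pi)-z(\pi^0)$ with a unit vector is a sum over $g$ of terms $L(M_g)$, where
$$L(f)=\int\langle w,f\rangle(\pi_g-\pi_g^0)\,dP.$$
Here $w$ is known and $|w|\le1$. For finite $a$, also $\|w\|_{H^r}\le C$. It suffices to estimate all these scalars and then choose vectors consistent with the estimates, which at most doubles the error.

The policy $\bar\pi=(\pi+\pi^0)/2$ is $\epsilon$-optimal, and $|\pi_g-\pi_g^0|\le2\bar\pi_g$. Write $\|\cdot\|_2$ for the norm of $L^2(\bar\pi_gP)$. For a large constant $C_2$, put
$$\Lambda=C_2\log T,\qquad B=\epsilon/\Lambda,\qquad\tau=\epsilon/\Lambda^2,\qquad h_i=2^{-i}.$$
Let $I=O(\log T)$ be the first index with $h_I^{\beta+\gamma}\le\tau$. We show that, for $0\le i\le I$,
$$|L(f)|\le CB\|f\|_{(h_i)}+\sqrt{V_i}\,\|f\|_2,\qquad V_I=0.\tag{8}$$

*Finest scale.* If $\gamma=0$, use $|L(f)|\le\sup|f|\le\tau\|f\|_{(h_I)}$. If $\gamma>0$, Lemma 3(c) and the last statement of Proposition 1 give $|L(f)|\le C\sqrt{\epsilon\tau}\,\|f\|_{(h_I)}$, and $\sqrt{\epsilon\tau}=B$.

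*Other scales.* Cauchy–Schwarz always allows $V_i=4$. Then
$$h_i^{-d}V_i/B^2=\widetilde O(\epsilon^{-2-d/(\beta+\gamma)}).$$
This is the required size if $\gamma=0$ or if Assumption 4 is dropped.

Otherwise, Proposition 1, Lemma 3(c) and $p\le p_{\max}$ give
$$|L(f)|\le CB+C(v_h/\tau)\|f\|_2^2\qquad\text{whenever }\|f\|_{(h)}\le1.$$
Apply this to $f$ divided by $\|f\|_{(h)}+\sqrt{v_h/(\tau B)}\,\|f\|_2$. We get (8) with $V_i=C\Lambda v_{h_i}$, so $h_i^{-d}V_i/B^2=\widetilde O(\epsilon^{-1/(1-\theta)})$.

*Combining scales.* By the Hahn–Banach theorem, (8) gives $L=L_i+R_i$, where
$$L_i(f)=\int\langle\omega_i,f\rangle\bar\pi_g\,dP,\qquad\|\omega_i\|_2^2\le V_i,\qquad|R_i(f)|\le CB\|f\|_{(h_i)}.$$
Since $L_I=0$,
$$L=R_0+\sum_{i<I}(L_i-L_{i+1}),\qquad|R_0(M_g)|\le CB.$$
The difference $L_i-L_{i+1}=R_{i+1}-R_i$ is bounded by $CB\|\cdot\|_{(h_{i+1})}$, and its weight has squared norm at most $2(V_i+V_{i+1})$. Apply Lemma 4 for each $g$ and $i$, at scale $h_{i+1}$, to the family indexed by $(\pi,w)$. The total error is at most $C(I+1)B$, which is below $c\epsilon/2$ for large $C_2$. ∎

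### B.4 Upper Bounds in Theorems 1 and 2

We show inductively that $\Pi$ contains $\pi^*$ and only $\epsilon$-optimal policies. This holds initially. Writing $(\Delta s,\Delta\mu)=z(\pi)-z(\pi^0)$,
$$J(\pi)-J(\pi^0)=\Delta s-2\lambda\langle\mu(\pi^0)-\mu_0,\Delta\mu\rangle-\lambda\|\Delta\mu\|^2.$$
By Lemma 3(b), $\|\Delta\mu\|\le C\sqrt\epsilon$. For small $c$, the plug-in estimates therefore have error at most $\epsilon/8$. So $\pi^*$ survives, and all survivors are $\epsilon/2$-optimal.

Step 1 takes $O(\epsilon^{-1}\log T)$ rounds. By Lemma 5, a phase contributes $\widetilde O(\epsilon^{-\theta/(1-\theta)})\le\widetilde O(T^\theta)$ to $\sum_i(J(\pi^*)-J(\pi_i))$. There are $O(\log T)$ phases, and the remaining rounds contribute at most $T^\theta$. Failures contribute $O(1)$ in expectation; if a construction is impossible after a failure, the router plays arbitrarily. Rounding estimates to countable dense sets leaves countably many states, so all selections can be made measurably.

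Lemma 3(a) completes the proof. For Theorem 2(b), use the last statement of Lemma 5 with $\beta^*=\beta+\gamma$. ∎

## Appendix C. Lower Bounds

### C.1 The Hard Family

The hard fidelity functions vanish to order $j$ across thin slabs. Fix an integer $0\le j<a$ and put $\Lambda=\log T$. We will choose $1/h\in\mathbb N$, $\eta\in[T^{-C},1]$ and $\rho\in\{1,1/\eta\}$ such that, with $\delta=h^\beta\eta^j$,
$$\rho\eta^{n_j}\le h^{\beta-a},\qquad T\rho h^d\eta\delta^2\asymp\Lambda^{-20}.\tag{9}$$
We prove that every router has regret at least $cT\rho\eta\delta\Lambda^{-2}$ on some member of the family.

Let $\varphi$ be smooth, supported in $(-1/2,1/2)^d$, and equal to $1$ on $[-1/4,1/4]^d$. Let $\varphi_0\ge0$ be smooth, nonzero, and supported in $[-1/4,1/4]^d$. With $q=\lceil a\rceil$ and $y=(y_1,y')$, define
$$F(y)=\sum_{i=0}^q(-1)^i(y_1-i)^j\varphi(y_1-i,y'),$$
$$U(y)=\sum_{i=0}^q(-1)^{i+j}\binom qi(\partial_1^j\varphi_0)\Big(\frac{y_1-i}{\eta},y'\Big).$$
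Integration by parts gives $\int FU=2^qj!\,\eta^{j+1}\int\varphi_0$.

Write $t^{(1)}$ for the first coordinate of a prompt. Inside the strip $\{0\le t^{(1)}\le1/8\}$, place $\asymp h^{-d}$ disjoint cells
$$Q=t_Q+h\big([-\tfrac12,q+\tfrac12)\times[-\tfrac12,\tfrac12)^{d-1}\big),\qquad t_Q\in h\mathbb Z^d.$$
Let $S$ be the part of the strip where $\operatorname{dist}(t^{(1)},h\mathbb Z)\le\eta h/4$. Put $f_Q(t)=ch^\beta F((t-t_Q)/h)$ and $U_Q(t)=U((t-t_Q)/h)$. For independent uniform signs $\sigma_Q$, set
$$f=\sum_Q\sigma_Qf_Q,\qquad v=\rho\Lambda^{-2}\sum_Q\sigma_QU_Q.$$
For small $c$ we have $\|f\|_{(1)}\le1/8$. Also $|f|\le C\delta$ on $S$, $v$ is supported in $S$, and $\int fv\asymp\rho\eta\delta\Lambda^{-2}$.

Write $\|u\|_\kappa^2=\iint\kappa(t,t')u(t)u(t')\,dt\,dt'$. The Fourier transform of $U$ satisfies
$$|\widehat U(\xi)|\le C\eta\min\{1,|\xi_1|\}^q\min\{1,\eta|\xi_1|\}^j(1+|\xi'|)^{-d}.$$
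Summing over frequencies with Assumption 1,
$$\|U_Q\|_\kappa^2\le Ch^{d+a}\eta^2\int_1^\infty x^{-a}\min\{1,\eta x\}^{2j}dx\le Ch^{d+a}\eta^{j+1+n_j}\Lambda.$$
Cross terms vanish on averaging over signs. By (9),
$$\mathbb E_\sigma\|v\|_\kappa^2\le C\rho\eta\delta\Lambda^{-3}.\tag{10}$$

### C.2 Theorem 1 and Theorem 2(b)

Let $p=\rho$ on $S$ and $p=0$ on the rest of the strip. Spread the remaining mass uniformly outside the strip. Model $g$ always produces the $g$-th of $G$ orthonormal features. Fidelities are Bernoulli, with $s_1=1/2+f$ and $s_g=1/2$ for $g\ge2$. For JKD, the reference is the equal mixture of the models.

Describe a policy by its *flows* $p_g=\pi_gp$. Its penalty is $\sum_g\|p_g-p_0\|_\kappa^2$, where $p_0=0$ for I-JRKE and $p_0=p/G$ for JKD. The derivative of $J$ in the flow of model $g$ is
$$D_g=s_g-2\lambda\,\kappa*(p_g-p_0).$$
Suppose that some base flows, not depending on the signs, satisfy $D_1-D_g=f-\Delta$ for all $g\ge2$, with $\Delta\ge0$ also independent of the signs. Here we take $p_g=p/G$ and $\Delta=0$.

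The flows $p_1+v$ and $p_2-v$ define a valid policy for large $T$. It improves on the base policy by $\int(f-\Delta)v-2\lambda\|v\|_\kappa^2$. By concavity, $\widehat J_T$ is at most its linearization at the base policy. Subtracting and averaging over signs gives
$$\mathbb E_\sigma\mathrm{Regret}(T)\ge T\Big(\int fv-2\lambda\mathbb E_\sigma\|v\|_\kappa^2-\int\Delta p_1\Big)-\mathbb E\sum_i(f-\Delta)(t_i)\mathbf 1\{g_i=1\}.\tag{11}$$

It remains to bound the last term. Fix all signs except $\sigma_Q$, and let
$$I_Q=\mathbb E\sum_if_Q(t_i)^2\,\mathbf 1\{g_i=1\},$$
averaged over $\sigma_Q$. By the chain rule for KL divergence and Pinsker's inequality, the two laws of the history have total variation at most $C\sqrt{I_Q}$. Each prompt is independent of the past. So for any set $S'$,
$$\mathbb E\sum_i\sigma_Q(f_Q\mathbf 1_{S'})(t_i)\,\mathbf 1\{g_i=1\}\le CT\sqrt{I_Q}\int_{S'}|f_Q|\,p.\tag{12}$$

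By (9), $I_Q\le C\Lambda^{-20}$. Summing (12) over cells with $S'=\mathbb T^d$ bounds the last term of (11) by $CT\rho\eta\delta\Lambda^{-10}$. Together with (10), this gives average regret at least $cT\rho\eta\delta\Lambda^{-2}$.

For Theorem 1, take $\rho=1$, $\eta=h^{\gamma/n_j}$ and $j\in\{m,m+1\}$. Then $p\le2$, and the bound is $\widetilde\Omega(T^{\theta_j})$. If $\gamma=0$, then $\eta=1$ and $|f|\le C\delta$ everywhere, so the argument also works with $p\equiv1$. Only the upper bound on $\widehat\kappa$ was used. For $a=\infty$, we may therefore substitute any finite order above $\max\{\beta,d\}$.

For Theorem 2(b), take $j=1$, $\eta=h^\gamma$ and $\rho=1/\eta$. Since $a\ge3$, we have $n_1=2$, and the first condition in (9) holds. The bound is $\widetilde\Omega(Th^{\beta^*})$, where $h^{2\beta^*+d}=\widetilde\Theta(1/T)$. ∎

### C.3 Theorem 2(a)

The case $\gamma=0$ was proved above, so let $\gamma>0$. For $j\ge(a-1)/2$,
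$$\frac{\theta_j}{1-\theta_j}=1+\frac{n_jd-\gamma}{n_ja+\gamma(a+1)},$$
which increases with $n_j$. Hence $\theta=\theta_m$ when $a$ is odd. For every integer $a\ge3$, it follows that $\theta=\theta_j$ for some $1\le j\le a/2$, and then $j\le n_j$. Use this $j$, with $\rho=1$ and $\eta=h^{\gamma/n_j}$.

We replace the empty region between slabs by a region where exploration is costly. Let $\zeta(t^{(1)})\ge0$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,7/8]$. With $K=\Lambda^3$, put
$$\bar f=h^\beta|\sin(\pi t^{(1)}/h)|^j,\qquad\Delta=\frac{\zeta\bar f^2}{K\delta}.$$
Then $|f|\le C\bar f$. Let $u$ solve $2\lambda\,\kappa*u=\Delta$. The function $\bar f^2$ is a trigonometric polynomial with $O(1)$ terms and frequencies $O(1/h)$. So
$$\|u\|_\infty\le C\sum_\xi(1+|\xi|)^a|\widehat\Delta(\xi)|\le Ch^\gamma\eta^{-j}/K\le C/K.$$

For a small constant $c_1$, take the base flows
$$p_1=c_1\mathbf 1_S+c_2\mathbf 1\{\tfrac14\le t^{(1)}\le\tfrac78\},\qquad p_g=p_1+c_1-u\quad(g\ge2),$$
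where $c_2$ normalizes $p=\sum_gp_g$. For large $T$, $c_1/2\le p\le2$. Set $s_1=1/2-2\lambda\widehat\kappa(0)c_1+f$. Then $D_1-D_g=f-\Delta$, so (11) applies, and $\int\Delta p_1\le C\eta\delta\Lambda^{-3}$.

Outside $S'=\{\bar f\le CK\delta\}$ we have $|f|\le\Delta/2$. Since $j\ge1$, the set $S'$ occupies at most a $CK\eta$ fraction of each cell. Also $\Delta\ge cf_Q^2/(K\delta)$ on $Q$. By (12), cell $Q$ contributes to the last term of (11) at most
$$CK^2Th^d\eta\delta\sqrt{I_Q}-\frac{cI_Q}{K\delta}\le CK^5\delta\,(Th^d\eta\delta)^2\le C\Lambda^{-5}\,Th^d\eta\delta.$$
Prompts outside the cells contribute a nonpositive amount. Summing over cells in (11) gives regret at least $cT\eta\delta\Lambda^{-2}=\widetilde\Omega(T^\theta)$. ∎
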